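# The number of limits needed to solve inconsistent general split variational inclusion problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the general split variational inclusion problem of Chang and Wang without assuming that it has a solution. The constraints in the first space must define a nonempty subset of a known ball. Those in the second space form $m$ priority classes, each consistent by itself, whose violations are minimized in turn. Methods may evaluate all resolvents exactly. We prove that $\min\{m,d\}+1$ successive limits suffice, where $d$ is the dimension of the first space, and that this number is necessary for a suitable linear operator. Even for $m=1$ in the plane, no iterative method solves all such problems. For $m=1$ and a unique solution, a single iteration converges weakly, but in infinite dimensions, for a suitable linear operator, none always converges strongly. For $m=1$ we also determine exactly which classes of error bounds restore strong convergence. Applications to split optimization and split feasibility problems are given.

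**Keywords:** general split variational inclusion problem; inconsistent split feasibility problem; hierarchical minimization; strong convergence; error bound; solvability complexity index

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2],
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2,$$
does not need such a point to exist. It converges weakly to a minimizer of $\operatorname{dist}(Ax,Q)$ over $C$ whenever there is one. This matters in applications, where noise and conflicting requirements often destroy consistency [3].

Moudafi [4] replaced the sets by zero sets of monotone operators. Chang and Wang [5] admitted two countable families $\{B_i\}$, $\{K_i\}$ of maximal monotone operators and posed the *general split variational inclusion problem*:
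$$\text{find }x\in H_1\text{ with }0\in B_i(x)\text{ and }0\in K_i(Ax)\text{ for all }i\ge1.\tag{1.1}$$
Write $J^B_\beta=(I+\beta B)^{-1}$. For a contraction $f$ and suitable parameters, they proved that
$$x_{n+1}=\alpha_nx_n+\xi_nf(x_n)+\sum_{i=1}^\infty\gamma_{n,i}J^{B_i}_{\beta_i}\big(x_n-\lambda_{n,i}A^*(I-J^{K_i}_{\beta_i})Ax_n\big)\tag{1.2}$$
converges strongly to a solution, provided that one exists. We determine what can be achieved, by any method, when this proviso is dropped.

Conflicting requirements are often ranked, for instance in radiation therapy planning [6]. We therefore arrange the second family in $m$ classes $\{K_{j,i}\}_{i\ge1}$, where $1\le m\le\infty$, and put
$$C=\bigcap_iB_i^{-1}(0),\qquad Q_j=\bigcap_iK_{j,i}^{-1}(0),\qquad \varphi_j(x)=\operatorname{dist}(Ax,Q_j)^2 .$$
We call the problem *admissible* if every $Q_j$ is nonempty and $C$ is a nonempty subset of the closed unit ball $U$ of $H_1$. Any other known ball reduces to this one by a change of variables. Define
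$$\Gamma_0=C,\qquad \Gamma_j=\operatorname*{argmin}_{\Gamma_{j-1}}\varphi_j,\qquad \Gamma_\infty=\bigcap_j\Gamma_j .$$
These sets are closed and convex, and they are nonempty by weak compactness. Our problem is
$$\text{to find }x\in\Gamma_m.\tag{1.3}$$
If the constraints are consistent, then $\Gamma_m$ is the solution set of (1.1). Two other special cases have been studied.

**Best approximation pairs.** For $m=1$, problem (1.3) is the one solved by Byrne's algorithm, except that $P_C$ and $P_Q$ are unavailable. For $A=I$ it asks for nearest points of two intersections. Convergent algorithms are known in Euclidean spaces for polyhedra [7] and for finite intersections of compact strictly convex sets [8].

**Hierarchical split optimization.** For $B_i=\partial h$, problem (1.3) is a multilevel convex program. With two levels in finite dimensions, one can drive the distance to a bounded solution set to zero [9]. Results on convergence of the iterates, or on more levels, use further assumptions such as growth conditions or error bounds [10, 11]. Zhang et al. [12] ruled out uniform complexity bounds for approximating the bilevel optimal value by zero-respecting first-order methods, which leaves asymptotic convergence open.

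We measure the difficulty of (1.3) by the least number of successive limits needed to obtain a solution from resolvent values. This is Hansen's solvability complexity index [13]. With $d=\dim H_1\in\{1,2,\dots,\infty\}$, Theorems 3.3 and 3.6 give the following values.

| Admissible problems | Weak limits | Strong limits |
|---|---|---|
| all | $\min\{m,d\}+1$ | $\min\{m,d\}+1$ |
| unique solution, $d<\infty$ | $\min\{m,d+1\}$ | $\min\{m,d+1\}$ |
| unique solution, $d=\infty$ | $m$ | $m+1$ |

The upper bounds hold for every $H_2$ and $A$. The lower bounds hold for $H_2=H_1\times\mathbb R$ and $Ax=(x,0)$. An infinite entry means that no finite number suffices.

Thus no modification of (1.2) solves all admissible problems. Moreover, the last row with $m=1$ exhibits a class that has a weakly convergent iteration but no strongly convergent one. The familiar passage from weak to strong convergence [5, 14, 15] is impossible there. Theorem 3.7 shows that, for $m=1$, a class of error bounds restores strong convergence exactly when one function eventually dominates all its moduli. Section 4 extends the impossibility results to a single convex function and to three convex sets.

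The use of Baire classes to bound the number of limits from below comes from spectral computation; see Colbrook and Hansen [16]. Related results in computable analysis classify fixed point problems for nonexpansive mappings [17] and nearest point problems for nonconvex closed sets [18]. Our main new ingredients are Lemma 3.4, by which every priority level can cost a limit despite convexity, and Lemma 3.1, by which the dimension caps the total cost.

## 2 Preliminaries

We use the following standard facts [19]. A resolvent $T=J^B_\beta$ is firmly nonexpansive, and its fixed point set $F(T)$ is $B^{-1}(0)$. Every firmly nonexpansive $T$ satisfies
$$\langle u-Tu,\,p-Tu\rangle\le0\qquad(p\in F(T)),\tag{2.1}$$
and $I-T$ is demiclosed at zero. All resolvents of the normal cone of a closed convex set equal the projection onto that set. The functions $\varphi_j$ are convex and differentiable.

**Definition 2.1** Fix $H_1,H_2,A,m$ and a class of admissible problems. A *query* specifies an index of one of the operators, a number $\beta>0$ and a point. Its answer is the exact value of the corresponding resolvent. A *procedure* makes queries depending on the previous answers. On each problem of the class it stops after finitely many queries and returns a point determined by the answers. No continuity or computability is required.

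A *strong (weak) tower of height $k\ge1$* is a family of procedures whose outputs $x_{n_1,\dots,n_k}$ satisfy
$$\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}x_{n_1,\dots,n_k}\in\Gamma_m$$
for every problem of the class, all limits existing strongly (weakly). An *iterative method* is a tower of height one.

A tower yields towers of all greater heights by adding idle indices. Our lower bounds also cover schemes such as (1.2). In the examples of Section 3, $C$ and all $Q_j$ meet the unit balls, so truncating the series gives a procedure that approximates $x_n$ within $1/n$.

The first lemma is a version of the outer approximation method of [14, 15].

**Lemma 2.2** *Let $T_i$, $i\ge1$, be firmly nonexpansive mappings of a Hilbert space with $D=\bigcap_iF(T_i)\ne\emptyset$. Let $D_1\supset D$ be closed and convex, and let $\Psi$ be continuous and strongly convex. Define*
$$u_l=\operatorname*{argmin}_{D_l}\Psi,\qquad D_{l+1}=\{u\in D_l:\langle u_l-T_iu_l,\,u-T_iu_l\rangle\le0\text{ for }i\le l\}.\tag{2.2}$$
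*Then $u_l$ converges strongly to the minimizer of $\Psi$ on $D$, and*
$$\Psi(u_l)\le\min_D\Psi,\qquad \max_{i\le l}\|u_l-T_iu_l\|\le\|u_l-u_{l+1}\|.\tag{2.3}$$

*Proof* By (2.1), $D\subset D_l$, which gives the first inequality. Since $u_{l+1}\in D_{l+1}$, we have $\|u_l-T_iu_l\|^2\le\langle u_l-T_iu_l,u_l-u_{l+1}\rangle$ for $i\le l$, which gives the second. Strong convexity provides $c>0$ with $c\|u_{l'}-u_l\|^2\le\Psi(u_{l'})-\Psi(u_l)$ for $l'>l$. Hence $\{u_l\}$ is Cauchy. By (2.3), its limit lies in $D$ and minimizes $\Psi$ there. ∎

The second lemma is the classical Tikhonov selection principle.

**Lemma 2.3** *Let $D$ be a nonempty bounded closed convex subset of a Hilbert space $H$. Let $\varphi:D\to\mathbb R$ be continuous and convex, and $\psi:H\to[0,\infty)$ continuous and strongly convex. As $r\to\infty$, the minimizer $x_r$ of $\varphi+\psi/r$ on $D$ converges strongly to the minimizer $p$ of $\psi$ on $\operatorname{argmin}_D\varphi$.*

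*Proof* Comparison with $p$ gives $\psi(x_r)\le\psi(p)$ and $\varphi(x_r)\le\varphi(p)+\psi(p)/r$. By weak lower semicontinuity, $x_r\rightharpoonup p$. For $g\in\partial\psi(p)$ and some $c>0$,
$$c\|x_r-p\|^2\le\psi(x_r)-\psi(p)-\langle g,x_r-p\rangle\le-\langle g,x_r-p\rangle\to0.\qquad∎$$

In a separable metrizable space, $\Sigma^0_1$ denotes the open sets, $\Pi^0_k$ the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ the countable unions of $\Pi^0_k$ sets. These classes are closed under finite unions and intersections, and $\Sigma^0_k\cup\Pi^0_k\subset\Sigma^0_{k+1}$. A map is *of class $k$* if preimages of open sets are $\Sigma^0_{k+1}$. We write $Z=\{0,1\}^{\mathbb N}$.

**Lemma 2.4** ([20, Sections 22 and 24]) *The following hold for separable metrizable spaces.*

(i) *A map into a Euclidean space is of class $k$ if and only if it is a $k$-fold iterated pointwise limit of continuous maps. Lower semicontinuous real functions are of class 1.*

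(ii) *A composition of maps of classes $k$ and $k'$ is of class $k+k'$. A map into a countable product is of class $k$ if its coordinates are. A map is of class $k\ge1$ if its restrictions to countably many $\Sigma^0_2$ sets covering its domain are.*

(iii) *For each $k\ge1$ there is a $\Sigma^0_k$ set $V\subset Z\times Z$ whose sections $\{z:(a,z)\in V\}$ exhaust the $\Sigma^0_k$ subsets of $Z$. Some $\Sigma^0_k$ subset of $Z$ is not $\Pi^0_k$. Any two $\Sigma^0_k$ sets $R_0,R_1\subset Z$ contain disjoint $\Sigma^0_k$ sets $S_0\subset R_0$, $S_1\subset R_1$ with $S_0\cup S_1=R_0\cup R_1$.*

## 3 Main results

We begin with the lemma that lets the dimension replace the number of levels. Suppose $d<\infty$. Put $W=2U$ and $\varphi_0=\operatorname{dist}(\cdot,C)^2$. If $m<\infty$, put $\varphi_j=0$ for $j>m$, so that $\Gamma_\infty=\Gamma_m$. Let $Y$ be the set of sequences $\omega=(\varphi_j|_W)_{j\ge0}$ arising from admissible problems, with the topology of uniform convergence in each coordinate. With $v_0=0$ and $v_j=\min_{\Gamma_{j-1}}\varphi_j$, we have
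$$\Gamma_j=\{x\in W:\varphi_i(x)\le v_i\text{ for }0\le i\le j\}.\tag{3.1}$$

**Lemma 3.1** *If $d<\infty$, there is a map $s:Y\to H_1$ of class $d$ with $s(\omega)\in\Gamma_\infty$ for every $\omega$.*

*Proof* Let $Y_{k,j}$ be the space of tuples $\zeta=(\omega,L,v_0,\dots,v_j)$ in which the $v_i$ are the optimal values of $\omega$, and $L\supset\Gamma_j$ is an affine subspace of dimension $k$. It carries the product topology, with $L$ identified with the affine map $P_L$.

We show by induction on $k$ that, for every $j$, some map of class $k$ on $Y_{k,j}$ selects a point of $\Gamma_\infty$. The lemma is the case $k=d$, $j=0$. For $k=0$, take the only point of $L$. Now let $k\ge1$.

(I) Put $b_i=v_i$ for $i\le j$ and $b_i=\min_{L\cap W}\varphi_i$ for $i>j$. The set $L\cap W$ is the ball in $L$ with center $P_L0$ and radius $(4-\|P_L0\|^2)^{1/2}$, so each $b_i$ is continuous in $\zeta$. For $l\ge j$ let
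$$G_l=\{x\in W:\varphi_i(x)\le b_i\text{ for }0\le i\le l\}.$$
If $G_l\neq\emptyset$, then $G_l=\Gamma_l$ and $b_i=v_i$ for $i\le l$. This is clear for $l=j$. In the inductive step, $G_{l-1}=\Gamma_{l-1}\subset L\cap W$ gives $v_l\ge b_l$, and $G_l\ne\emptyset$ gives $v_l\le b_l$.

By compactness of $W$, the set $\{\zeta:G_l\ne\emptyset\}$ is closed. Hence $Y_{k,j}$ is covered by the $\Sigma^0_2$ sets
$$Y^\infty=\{G_l\ne\emptyset\text{ for all }l\ge j\},\qquad Y^l=\{G_{l-1}\ne\emptyset,\ G_l=\emptyset\}\quad(l>j).$$
By Lemma 2.4(ii), we may treat these sets separately.

(II) On $Y^\infty$, the set $\Gamma_\infty$ is the zero set of the convex function
$$\Phi=\sum_{i\ge0}2^{-i}\frac{(\varphi_i-b_i)^+}{1+\max_W\varphi_i},$$
which depends continuously on $\zeta$ in the uniform norm. The unique minimizer of $\Phi+\|\cdot\|^2/r$ on $W$ is therefore continuous in $\zeta$. It tends to $P_{\Gamma_\infty}0$ by Lemma 2.3. This gives a selection of class 1.

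(III) On $Y^l$, the value $v_l=\min_{G_{l-1}}\varphi_l$ is lower semicontinuous in $\zeta$ by compactness. So $\zeta\mapsto(\zeta,v_l)$ is of class 1.

If $x,x'\in\Gamma_l$, then $\varphi_l$ is constant on $[x,x']$. Thus $\langle\nabla\varphi_l(x),x'-x\rangle=0$, and $\nabla\varphi_l(x)$ is also a subgradient at $x'$. It follows, as in [21], that $g=\nabla\varphi_l(x)$ and $c=\langle g,x\rangle$ do not depend on $x\in\Gamma_l$.

If $g$ were orthogonal to $L-L$, the points of $\Gamma_l$ would minimize $\varphi_l$ on $L\cap W$, contrary to $G_l=\emptyset$. Hence
$$L'=\{x\in L:\langle g,x\rangle=c\}$$
has dimension $k-1$ and contains $\Gamma_l$.

The pair $(g,c)$, and with it $L'$, is a continuous function of $(\zeta,v_l)$. Indeed, along a convergent sequence of such pairs, points chosen in the sets $\Gamma_l$ cluster only in the set $\Gamma_l$ of the limit, by (3.1). Moreover, the gradients converge uniformly on $U$ [22, Theorem 25.7].

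Therefore $\zeta\mapsto(\omega,L',b_0,\dots,b_{l-1},v_l)\in Y_{k-1,l}$ is of class 1. Composing it with the selection of class $k-1$ completes the induction. ∎

For finite $m$ and arbitrary $d$, we work in $H_1\times H_2^m$ with
$$T_i(x,y_1,\dots,y_m)=\big(J_1^{B_i}x,J_1^{K_{1,i}}y_1,\dots,J_1^{K_{m,i}}y_m\big),\qquad D_1=U\times H_2^m.\tag{3.2}$$
The $T_i$ are firmly nonexpansive, and their common fixed point set is $D=C\times Q_1\times\dots\times Q_m$.

A *modulus* is a nondecreasing function $\mu:\mathbb N\to\mathbb N$ with $\mu(n)\ge n^2$. Adapting [23], we say that a problem with $m=1$ *has modulus $\mu$* if, for each bounded set $V\subset H_1\times H_2$ and all sufficiently large $n$,
$$u\in V,\quad\max_{i\le\mu(n)}\|u-T_iu\|\le\frac1{\mu(n)}\quad\Longrightarrow\quad\operatorname{dist}(u,D)\le\frac1n.\tag{3.3}$$
This error bound does not involve $A$ or $\Gamma_1$.

**Theorem 3.2** *Let $m=1$ and let $\nu$ be a modulus. For each $n$, run (2.2) with the data (3.2) and*
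$$\Psi(x,y)=\|Ax-y\|^2+n^{-1/2}\|x\|^2.$$
*Stop at the first $l\ge\nu(n)$ with $\|u_{l+1}-u_l\|\le1/\nu(n)$, and put $(x_n,y_n)=u_l$. For every admissible problem:*

(i) *$x_n\in U$, and all weak cluster points of $\{x_n\}$ lie in $\Gamma_1$;*

(ii) *if the problem has a modulus $\mu$ with $\mu(n)\le\nu(n)$ for large $n$, then $x_n\to P_{\Gamma_1}0$ strongly.*

*Proof* The function $\Psi$ is strongly convex, so the run stops by Lemma 2.2. Put $p=P_{\Gamma_1}0$ and $v=\varphi_1(p)$. By (2.3),
$$\|Ax_n-y_n\|^2+n^{-1/2}\|x_n\|^2\le v+n^{-1/2}\|p\|^2.\tag{3.4}$$
Since $x_n\in U$, the sequence $\{y_n\}$ is bounded. The residual of each $T_i$ at $(x_n,y_n)$ tends to zero by (2.3). Thus every weak cluster point $(x,y)$ lies in $C\times Q_1$ and satisfies $\|Ax-y\|^2\le v$. This proves (i).

In case (ii), (3.3) gives $\|Ax_n-y_n\|\ge\sqrt v-(1+\|A\|)/n$ for large $n$. Then (3.4) yields $\|x_n\|^2\le\|p\|^2+O(n^{-1/2})$. Together with (i), this gives $x_n\rightharpoonup p$ and $\|x_n\|\to\|p\|$. Hence $x_n\to p$. ∎

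**Theorem 3.3** *Let $H_1,H_2,A$ be arbitrary and $\min\{m,d\}<\infty$.*

(i) *The class of all admissible problems has a strong tower of height $\min\{m,d\}+1$.*

(ii) *The class of admissible problems with a unique solution has a weak tower of height $\min\{m,d+1\}$.*

*Proof* (I) *Strong height $m+1$ for $m<\infty$.* Given positive integers $r_1,\dots,r_m$, run (2.2) with the data (3.2) and
$$\Psi(x,y_1,\dots,y_m)=\sum_{j=1}^m\frac{\|Ax-y_j\|^2}{r_1\cdots r_{j-1}}+\frac{\|x\|^2}{r_1\cdots r_m}.$$
Put $\psi_{m+1}=\|\cdot\|^2$ and $\psi_j=\varphi_j+\psi_{j+1}/r_j$. As $l\to\infty$, the first component of $u_l$ tends to the minimizer of $\psi_1$ on $\Gamma_0$. By Lemma 2.3, letting $r_j\to\infty$ takes the minimizer of $\psi_j$ on $\Gamma_{j-1}$ to the minimizer of $\psi_{j+1}$ on $\Gamma_j$. The limits in $l,r_1,\dots,r_m$, in this order, therefore give $P_{\Gamma_m}0$.

(II) *Weak height $m<\infty$ when $\Gamma_m=\{p\}$.* For $m=1$, use Theorem 3.2(i). For $m\ge2$, set $r_{m-1}=r_m=r$ in (I). The first $m-1$ limits give the minimizer $x_r$ of $\varphi_{m-1}+\varphi_m/r+\|\cdot\|^2/r^2$ on $\Gamma_{m-2}$. Comparison with $p$, together with $\varphi_{m-1}(x_r)\ge\varphi_{m-1}(p)$, gives
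$$\varphi_{m-1}(x_r)\to\varphi_{m-1}(p),\qquad\varphi_m(x_r)\le\varphi_m(p)+1/r .$$
So every weak cluster point lies in $\Gamma_m$, and $x_r\rightharpoonup p$.

(III) *Strong height $d+1$ for $d<\infty$.* Let $q$ range over a countable dense subset of $W$. Apply Lemma 2.2 to each family of resolvents separately, with $\Psi=\|\cdot-q\|^2$ or $\Psi=\|\cdot-Aq\|^2$. After rounding, we obtain rational numbers $a_{j,q,n}$, each determined by finitely many queries, with $a_{j,q,n}\to\varphi_j(q)$ as $n\to\infty$.

List these numbers in one sequence $a$. Let $N\subset\mathbb Q^{\mathbb N}$ be the set of sequences so obtained from admissible problems, where $\mathbb Q$ is discrete.

The functions $\sqrt{\varphi_j}$ have the common Lipschitz constant $\max\{1,\|A\|\}$. Hence the topology of $Y$ is that of pointwise convergence at the points $q$, and $a\mapsto\omega$ is of class 1. By Lemmas 3.1 and 2.4, $a\mapsto s(\omega)$ is a $(d+1)$-fold iterated limit of continuous maps $f_{n_1,\dots,n_{d+1}}:N\to H_1$.

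A procedure can evaluate such a map within $1/n_1$. It computes entries of $a$ until the map has oscillation at most $1/n_1$ on the members of $N$ with those initial entries, and returns the value at a preassigned such member. It stops by continuity. The error disappears in the first limit, so these procedures form the required tower.

Steps (I) and (III) prove (i), and steps (II) and (III) prove (ii). ∎

We turn to lower bounds. Let $X$ be a bounded closed convex subset of a Hilbert space $E$. A family $(F(z))_{z\in Z}$ of nonempty sets is *of type $k$ in $X$* if there are continuous affine functions $\ell_i$ and $\Sigma^0_k$ sets $S_i\subset Z$, $i\ge1$, such that
$$F(z)=\{x\in X:\ell_i(x)\le0\text{ whenever }z\in S_i\}.$$

**Lemma 3.4** *Let $k\ge1$ and let $F$ be of type $k+1$ in $X$. There is a family $G$ of type $k$ in $X\times[0,1]$ such that the points of $G(z)$ with least last coordinate form a set $F(z)\times\{c(z)\}$.*

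*Proof* Decomposing each $S_i$ and repeating $\ell_i$, we may assume $S_i\in\Pi^0_k$. Rescale the $\ell_i$ so that $\ell_i\le1$ on $X$. Define
$$c(z)=\sum_{i:\,z\notin S_i}2^{-i},\qquad g_z(x)=c(z)+\sum_{i:\,z\in S_i}2^{-i}\ell_i(x)^+ .$$
Thus the penalty of an inactive constraint is raised to a constant. On $X$ we have $c(z)\le g_z\le1$, and $g_z(x)=c(z)$ exactly when $x\in F(z)$. Put
$$G(z)=\{(x,t)\in X\times[0,1]:t\ge g_z(x)\}.$$

It remains to check the type. On $X$, the function $g_z$ is the supremum of the affine functions
$$\sum_{i\in I}2^{-i}\ell_i+\sum_{i\in J}2^{-i},$$
taken over disjoint finite sets $I,J$ with $z\in\bigcap_{i\in J}(Z\setminus S_i)$. Indeed, each of these is at most $g_z$, and at any given $x$ they include all partial sums of the series for $g_z(x)$. There are countably many pairs $(I,J)$, and each condition on $z$ is $\Sigma^0_k$. ∎

**Lemma 3.5** *Let $k\ge1$.*

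(a) *If $\dim E\ge1$, there is a family of type $k+1$ in a subset of $E$ that has no selection which is a $k$-fold iterated weak limit of continuous maps $Z\to E$.*

(b) *If $\dim E=\infty$, there is a family of singletons of type $k+1$ in a subset of $E$ whose selection is not a $k$-fold iterated strong limit of continuous maps.*

*Proof* (a) Identify $Z$ with $Z\times Z$ and write $z=(z_0,z_1)$. Take a universal $\Sigma^0_{k+1}$ set $V$ as in Lemma 2.4(iii), and put $R_b=\{z:(z_b,z)\in V\}$ for $b=0,1$. Choose disjoint $\Sigma^0_{k+1}$ sets $S_b\subset R_b$ with the same union. For a unit vector $e$, let $F(z)$ be $\{0\}$ on $S_0$, $\{e\}$ on $S_1$, and the segment $X=[0,e]$ elsewhere. This family is of type $k+1$.

A selection of the stated kind, paired with $e$, gives a real function $\theta$ of class $k$ with $\theta=b$ on $S_b$. Choose $z_0,z_1$ whose sections of $V$ are $\{\theta>0\}$ and $\{\theta<1\}$, respectively. Then $z=(z_0,z_1)$ lies in $R_0\cup R_1=S_0\cup S_1$. But $z\in S_0$ gives both $\theta(z)=0$ and $\theta(z)>0$, while $z\in S_1$ gives both $\theta(z)=1$ and $\theta(z)<1$.

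(b) Take $S\in\Sigma^0_{k+1}\setminus\Pi^0_{k+1}$ and write $S=\bigcup_iR_i$ with $R_i\in\Pi^0_k$. The disjoint sets $S_i=R_i\setminus\bigcup_{l<i}R_l$ and their complements are $\Sigma^0_{k+1}$. For an orthonormal sequence $\{e_i\}$, let
$$X=\Big\{\sum_ia_ie_i:a_i\ge0,\ \sum_ia_i^2\le1\Big\}.$$
Impose $\langle x,e_i\rangle\ge1$ if $z\in S_i$, and $\langle x,e_i\rangle\le0$ otherwise. Then $F(z)=\{e_i\}$ on $S_i$ and $F(z)=\{0\}$ off $S$. The norm of the selection is the indicator function of $S$. It is not of class $k$, because $Z\setminus S\notin\Sigma^0_{k+1}$. ∎

**Theorem 3.6** *Let $H_2=H_1\times\mathbb R$ and $Ax=(x,0)$, and let $k\ge1$ be an integer.*

(i) *If $k\le\min\{m,d\}$, the class of all admissible problems has no weak tower of height $k$.*

(ii) *If $k\le\min\{m-1,d\}$, the same holds for the admissible problems with a unique solution.*

(iii) *If $d=\infty$ and $k\le m$, the admissible problems with a unique solution have no strong tower of height $k$.*

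*These statements hold even when all the operators are normal cones.*

*Proof* (I) Write $H_1=E\times\mathbb R^{k-1}$. Take a family $F_k$ of type $k+1$ in $X_k\subset E$ from Lemma 3.5, using part (a) for (i) and (ii) and part (b) for (iii).

Apply Lemma 3.4 for $j=k,k-1,\dots,1$. We get families $F_{j-1}$ of type $j$ in $X_{j-1}=X_j\times[0,1]$ such that, with $t_j$ denoting the new coordinate,
$$\operatorname*{argmin}_{F_{j-1}(z)}t_j=F_j(z)\times\{c_j(z)\}.\tag{3.5}$$
Here $X_1\subset H_1$ and $X_0\subset H_2$. Set
$$C=X_1,\qquad Q_1=F_0(z),\qquad Q_j=\{t_j\le0\}\quad(2\le j\le k),\qquad Q_j=H_2\quad(j>k).$$
In case (ii), use $Q_{k+1}=\{0\}$ instead, which makes the solution unique. Multiplying all sets by one fixed factor puts $X_0$ in the unit ball and makes the problems admissible. We suppress this factor.

Every point of $Q_1$ has $t_1\ge c_1(z)\ge0$. Hence $\operatorname{dist}((x,0),Q_1)\ge c_1(z)$, with equality exactly when $(x,c_1(z))\in Q_1$. So $\Gamma_1=F_1(z)$. By (3.5), the $E$-component of every point of $\Gamma_k$ lies in $F_k(z)$, and its other components are $c_k(z),\dots,c_2(z)$. In particular, the solution is unique in case (iii).

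(II) The family $F_0$ is of type 1, and every open subset of $Z$ is a countable union of clopen sets. Therefore
$$F_0(z)=\bigcap_{i\ge1}G_i(z),\tag{3.6}$$
where $G_1=X_0$, every other $G_i(z)$ is a half-space or the whole space, and each $G_i$ is locally constant in $z$. Let $K_{1,i}$ be the normal cone of $G_i(z)$. Represent $C$ and the other $Q_j$ by their normal cones.

A procedure queries finitely many operators at $z$, and these are unchanged near $z$. Its output is therefore locally constant in $z$. The $E$-components of a tower of height $k$ would now give a selection excluded by Lemma 3.5. ∎

Our last main result shows that, for classes defined by error bounds, Theorem 3.2(ii) cannot be improved by any method.

**Theorem 3.7** *Let $m=1$ and let $\mathcal M$ be a set of moduli. Consider the admissible problems that have a modulus in $\mathcal M$. The following are equivalent.*

(a) *There is a modulus $\nu$ such that each $\mu\in\mathcal M$ satisfies $\mu(n)\le\nu(n)$ for all large $n$.*

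(b) *For all $H_1,H_2,A$, this class has a strongly convergent iterative method.*

(c) *For $H_1=H_2=\mathbb R^2$ and $A=I$, this class has a convergent iterative method.*

*In particular, no iterative method solves all admissible problems with $A=I$ in the plane.*

*Proof* Theorem 3.2 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails and that $\{x_n\}$ is a method as in (c).

(I) *The problems.* Use coordinates $(s,t)$. Let $Q_1=\{t\le-1\}$, represented by its normal cone, and let $B_i$ be the normal cone of a set $C_i$, where $C_1=[-\frac12,\frac12]\times[0,\frac12]$. Given integers $1<k_1<l_1<k_2<l_2<\cdots$, put $c_0=0$, $c_p=c_{p-1}+4^{-k_p}$ and
$$C_{k_p}=\big\{t\ge c_{p-1}+4^{-k_p}\big(\tfrac12+(-1)^ps\big)\big\},\qquad C_{l_p}=\{t\ge c_p\}.$$
All other $C_i$ are $\mathbb R^2$. Thus $C_{k_p}$ tilts the bottom edge of $C$, and $C_{l_p}$ levels it again.

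A *test problem* comes from a finite list ending with $k_p$. Its unique solution has $s=-(-1)^p/2$.

For $|s|\le\frac12$, let $g_N(s)$ and $g(s)$ be the heights of the bottom edges of $\bigcap_{i\le N}C_i$ and $C$. They lie in $[0,\frac1{12}]$. If $x$ is within $\delta$ of each $C_i$ with $i\le N$, then $P_{C_1}x$ is within $2\delta$ of each. Since all slopes are at most 1 in absolute value, this point lies at most $3\delta$ below the graph of $g_N$. Consequently
$$\operatorname{dist}(x,C)\le4\delta+\sup(g-g_N).\tag{3.7}$$
Every modulus satisfies $\mu(n)\ge n^2$, so a test problem has every modulus. The method therefore converges on it.

(II) *Choice of the integers.* For each test problem, choose $n\ge k_p$ such that the first coordinate of $x_n$ is within $\frac14$ of $-(-1)^p/2$. Only finitely many test problems end with a given $k$. Let $\tau(k)>k$ exceed all indices queried in computing their chosen outputs.

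Since (a) fails, some $\mu\in\mathcal M$ satisfies $\mu(k)\ge\tau(k)$ for infinitely many $k$. Choose successively $k_p>l_{p-1}$ among these integers, with $l_0=1$, and put $l_p=\tau(k_p)$.

The resulting infinite problem agrees with its $p$th test problem at all indices below $l_p$. Hence it produces the same chosen output. The first coordinate of $x_n$ is thus infinitely often at least $\frac14$ and infinitely often at most $-\frac14$.

(III) *This problem has modulus $\mu$.* Let $N=\mu(n)$ and let $p$ be least with $l_p>N$. Then $\mu(k_p)\ge l_p>\mu(n)$, so $k_p>n$. Since $g_N\ge c_{p-1}$,
$$\sup(g-g_N)\le\sum_{q\ge p}4^{-k_q}\le4^{-n}.$$
By (3.7), the hypothesis of (3.3) implies $\operatorname{dist}(u,D)\le5/n^2+4^{-n}$, which is at most $1/n$ for large $n$. This contradicts (c).

Finally, the set of all moduli does not satisfy (a). ∎

For example, suppose that on each bounded set $\operatorname{dist}(u,D)\le c\max_{i\le N}\|u-T_iu\|^\alpha$ for some $c,\alpha>0$ and $N$. Then the problem has modulus $4^n$. Theorem 3.2 with $\nu(n)=4^n$ solves all these problems strongly, without knowledge of $c$, $\alpha$ or $N$.

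## 4 Applications

The lower bounds above use infinitely many operators, each of which reveals only finitely many digits of $z$. A single exact resolvent value could in principle reveal all of them. We prevent this by means of one more coordinate.

Take a family $F_0$ from the proof of Theorem 3.6, scaled to lie in the ball of radius $\frac12$ in $E\times\mathbb R^k$, with its representation (3.6). For $w\in Z$ put
$$a(w)=\sum_{i\ge1}w_i2^{-i-1},\qquad I_n(w)=\sum_{i\le n}w_i2^{-i-1}+[0,2^{-n-1}].$$
In $H=E\times\mathbb R^k\times\mathbb R$, whose last coordinate we call $\sigma$, define
$$M_n=G_n(z)\times I_n(w),\qquad M=\bigcap_nM_n=F_0(z)\times\{a(w)\},$$
$$h_{z,w}(x)=\sup_n2^{-n}\operatorname{dist}(x,M_n)^2.\tag{4.1}$$
This function is continuous and convex. Its zero set $M$ lies in the unit ball, and $0\le h_{z,w}\le\operatorname{dist}(\cdot,M)^2$.

Call a query *safe* at $(z,w)$ if the $\sigma$-coordinate of its point differs from $a(w)$.

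**Lemma 4.1** (i) *If $x\notin M$, there is a neighborhood of $x$ on which $h_{z',w'}=h_{z,w}$ for all $(z',w')$ near $(z,w)$.*

(ii) *Suppose that the answer to each query is locally constant in $(z,w)$ wherever the query is safe. Then, for any countably many procedures, there is a $w$ for which all their outputs are locally constant in $z$.*

*Proof* (i) Some term of (4.1) is bounded below by a positive constant on a bounded neighborhood of $x$. For all parameters, $\operatorname{dist}(\cdot,M_n)\le\|\cdot\|+1$. So all terms beyond a fixed index are smaller than that constant there. The finitely many remaining terms are unchanged for nearby parameters.

(ii) A fixed query is safe on an open subset of $Z\times Z$. Its answer is locally constant there and so takes countably many values. By induction on the number of queries, the procedures can pose only countably many different queries after a run of safe ones.

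Since $a$ maps onto $[0,\frac12]$, we can choose $w$ so that $a(w)$ differs from the $\sigma$-coordinates of all these queries. By induction again, every query made at any $(z,w)$ is safe. Each finite run, and hence its output, is then locally constant in $z$. ∎

### 4.1 Application to split optimization problems

When the objectives of a split optimization problem have no common minimizer, one minimizes them in order. The obstruction appears already when $A=I$ and all objectives after the first are linear.

**Theorem 4.2** *Let $t_1,\dots,t_k$ be orthonormal coordinates on a Hilbert space $H$, where $k\ge1$. Let $h$ range over the continuous convex functions whose minimizers form a nonempty subset of the unit ball. Consider the problem of minimizing $h,t_1,\dots,t_k$ in this order, with queries returning exact proximal points, values or subdifferentials of $h$.*

(i) *There is a strong tower of height $k+1$.*

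(ii) *If $\dim H\ge k+2$, there is no weak tower of height $k$.*

(iii) *If $\dim H=\infty$, the problems with a unique solution have a weak tower of height $k$, but no strong one.*

*Proof* The existence statements follow from Theorem 3.3 with $A=I$, $B_i=\partial h$ and $Q_j=\{t_j\le-1\}$.

For the others, write $H=E\times\mathbb R^k\times\mathbb R$ and use (4.1), built from Lemma 3.5(a) for (ii) and from Lemma 3.5(b) for (iii). The point $q$ of a safe query is not in $M$. Since $\partial h=\{0\}$ on $M$, neither is $x=J_\beta^{\partial h}q$.

By Lemma 4.1(i), the objects $h(q)$, $\partial h(q)$ and $\partial h(x)$ are unchanged for nearby parameters. So is the proximal point, because it is characterized by $q-x\in\beta\,\partial h(x)$.

Thus Lemma 4.1(ii) applies to the procedures of any tower. By (3.5), the $E$-components of a tower of height $k$ would contradict Lemma 3.5. ∎

In particular, no iterative method using these queries always converges to a minimizer of a given nonzero linear function over the compact set of minimizers of a convex function on $\mathbb R^3$.

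### 4.2 Application to split feasibility problems

**Theorem 4.3** *Let $C_1,C_2,Q$ range over the nonempty bounded closed convex subsets of a Hilbert space $H_1$ for which $C_1\cap C_2$ is a nonempty subset of the unit ball. Consider the problem of finding a point of $C_1\cap C_2$ nearest to $Q$, using exact projections onto the three sets.*

(i) *There is a strong tower of height 2.*

(ii) *If $\dim H_1\ge4$, there is no weakly convergent iterative method.*

(iii) *If $\dim H_1=\infty$, the problems with a unique solution have a weakly convergent iterative method, but no strongly convergent one.*

*Proof* The existence statements follow from Theorem 3.3. For the others, write $H_1=H\times\mathbb R$, with $H$ and $h=h_{z,w}$ as in the proof of Theorem 4.2 for $k=1$. Put
$$C_1=\{(x,\eta):\|x\|\le2,\ h(x)\le\eta\le1\},\qquad C_2=\{(x,0):\|x\|\le1\},$$
$$Q=\{u\in H_1:\|u\|\le2,\ t_1(u)=-1\}.$$
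Then $C_1\cap C_2=M\times\{0\}$, and on this set the distance to $Q$ is $t_1+1$. Only $C_1$ depends on $(z,w)$.

Suppose that $P_{C_1}(q,\eta_0)=(x,\eta)$ with $x\in M$. For small $\varepsilon>0$, the point
$$\big(x+\varepsilon(q-x),\ \max\{\eta,\varepsilon^2\|q-x\|^2\}\big)$$
lies in $C_1$. The projection inequality gives $\varepsilon\|q-x\|^2\le O(\varepsilon^2)$, so $q=x\in M$.

Hence the answer $(x,\eta)$ to a safe query has $x\notin M$. By Lemma 4.1(i), the normal cone of $C_1$ at $(x,\eta)$ is unchanged for nearby parameters, and so is the answer. Lemma 4.1(ii), (3.5) and Lemma 3.5 finish the proof. ∎

**Remark 4.4** By Theorem 4.3(ii), the convergence result of [8] for compact strictly convex sets cannot be extended to all compact convex sets in $\mathbb R^4$, whatever algorithm is applied to the projections. Likewise, Byrne's convergence theorem for inconsistent problems has no general counterpart once $C$ is accessible only as an intersection of two sets.
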